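# Coherent and Calibrated Martingale Posteriors for Vector Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A martingale posterior runs a learning rule on the data and then continues it on observations that the rule itself simulates. For the quantile martingale posterior of Fong and Yiu, consistency is known only when the rule changes between these two phases. Calibration has required a batch estimator or an outer resampling loop, and the response must be scalar. We remove all three restrictions with one recursion, which applies to linear quantile regression with a response of any dimension. The main idea is to replace increasing rearrangement by convexification of a transport potential. The resulting rank is exactly uniform for simulated observations, and it gives a stochastic gradient of a convex objective for real ones. The recursion is a martingale under predictive resampling and is consistent from every starting point. For smooth models we prove a functional Bernstein–von Mises theorem, so credible sets have asymptotically exact coverage. For a scalar response this includes simultaneous bands for the coefficient curves. The data are read once, with no pilot estimator or separate density estimate.

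## 1 Introduction

The martingale posterior (MP) of Fong, Holmes and Walker (2023) replaces the prior and likelihood by a rule for updating a predictive distribution. Bayes' rule has two properties that one would like to keep. It is *coherent*: the same update processes observed and imputed data, and it produces a martingale during imputation. In regular problems it is also *calibrated*: credible sets are asymptotic confidence sets. Fong and Yiu (2024b) obtain both properties in parametric models.

Fong and Yiu (2024a) introduce the quantile martingale posterior (QMP), in which the martingale is a smooth estimate of the quantile function. Unlike the Bayesian bootstrap, it supplies a conditional distribution at every covariate value. Their work leaves three problems open.

1. Their consistency theorems use different updates for observed and imputed data. Consistency of the coherent regression update is a conjecture (their Sections 3.4 and 6.3).
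2. A scalar learning rate cannot calibrate all quantile levels, and the suggested remedy needs an external density estimate (their Section 8.1).
3. No update is available for a multivariate response (their Section 8.2).

Later work has concentrated on the second problem. Frazier and Wang (2026) study the miscalibration of predictive posteriors. Wang, Fong and Frazier (2026) report QMP coverage below 50% in an example and propose bagging. The closest result to ours is by Le (2026), who proves a Bernstein–von Mises (BvM) theorem for the coefficient process with a scalar response. That sampler starts at the batch estimator of Koenker and Bassett (1978), and its matrix learning rate is a frozen kernel estimate. Le notes that a root-$n$ limit theorem for the recursion on the observed data remains open.

For multivariate responses we use optimal transport quantiles (Chernozhukov et al., 2017) and the regression model of Carlier, Chernozhukov and Galichon (2016). Without covariates, batch estimators have been studied by Hütter and Rigollet (2021), who find the minimax rates, and by Manole et al. (2023), who prove central limit theorems.

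### 1.1 Our contribution

We construct a recursion that is coherent and calibrated in every dimension, and call its output the *vector quantile martingale posterior* (VQMP). To our knowledge, no coherent quantile recursion was previously known to be calibrated, even for a scalar response. We also know of no earlier BvM theorem for vector quantile regression.

The obstacle is the shape constraint. Projecting onto monotone functions destroys the martingale, while the rearranged rank of an unprojected estimate need not give a descent direction. The rank of the *convexified* estimate avoids both difficulties, so the iterate is never projected. Calibration then comes from a Newton learning rate computed from the current predictive distribution. Most of our work goes into showing that this unconstrained, infinite-dimensional Newton recursion converges globally.

Several ingredients are borrowed. Stochastic gradients for the semi-dual transport problem appear in Genevay et al. (2016) and Genans et al. (2025), and Sobolev preconditioning appears in Jacobs and Léger (2020). Density-adapted gains for a single quantile go back at least to Tierney (1983). Accumulating curvature, with a safeguard, follows the online and stochastic Newton methods of Hazan et al. (2007) and Bercu et al. (2020). Stating a nonparametric BvM theorem in a weak norm follows Castillo and Nickl (2013).

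Section 2 introduces the rank and Section 3 the recursion. Section 4 states the main results, Section 5 strengthens them for scalar responses, and Section 6 discusses limitations. Full proofs are in the Appendix.

## 2 Vector quantile martingale posteriors

### 2.1 Vector quantiles and convexification

Let $\mathcal U\subset\mathbb R^d$ be a compact convex set with smooth boundary and volume one, with $\mathcal U=[0,1]$ if $d=1$. For $w:\mathcal U\to\mathbb R^p$ and $x\in\mathbb R^p$, write $w^x=x^Tw$. We observe i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R^d$ satisfying
$$Y=Q^*(U\mid X)=\beta^*(U)^TX,\qquad \beta^*=\nabla B^*.\tag{1}$$
Here $U$ is uniform on $\mathcal U$ and independent of $X$. The potential $B^*:\mathcal U\to\mathbb R^p$ has integral zero, and $\varphi_x^*=x^TB^*$ is convex for each $x$ in the support $\mathcal X$ of $X$. For $d=1$, this is linear quantile regression. For $X\equiv1$, every compactly supported law has this form (Brenier, 1991).

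An estimated potential need not be convex. For continuous $\varphi:\mathcal U\to\mathbb R$, define its conjugate and its convex envelope by
$$\varphi^c(y)=\max_{u\in\mathcal U}\{u\cdot y-\varphi(u)\},\qquad \varphi^\dagger(u)=\sup_y\{u\cdot y-\varphi^c(y)\}.\tag{2}$$
Let $P_\varphi$ be the law of $\nabla\varphi^\dagger(U)$. An estimate $B$ then has predictive distribution $P_{B^x}$ and vector quantile function $Q_B^\dagger(\cdot\mid x)=\nabla(B^x)^\dagger$. For $d=1$, this is the isotonic regression of the raw quantile estimate.

### 2.2 Ranks and coherence

We define the *rank* $V$ of $y$ under $\varphi$ as follows.

- If the maximum in (2) is attained at a single point, $V$ is that point.
- Otherwise, $V$ is drawn from the conditional law of $U$ given $\nabla\varphi^\dagger(U)=y$.

We fix a version of this conditional law that is jointly measurable in $(\varphi,y)$.

**Lemma 1.** *(a) If $Y\sim P_\varphi$, its rank is uniform on $\mathcal U$. (b) If $Y$ has a Lebesgue density, its rank is a.s. the unique maximizer in (2).*

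*Proof.* The subdifferential $\partial\varphi^c(y)$ is the convex hull of the maximizers. If $Y=\nabla\varphi^\dagger(U)$, then $U\in\partial\varphi^c(Y)$, so a unique maximizer must equal $U$. In both cases of the definition, $V$ therefore has the conditional law of $U$ given $Y$. This proves (a). Part (b) holds because the convex function $\varphi^c$ is differentiable almost everywhere. ∎

Part (a) will give the martingale and part (b) will give consistency. Neither requires $\varphi$ to be convex.

## 3 Recursive vector quantile estimator

### 3.1 Stochastic approximation

Among potentials with integral zero, $B^*$ minimizes the convex semi-dual objective $S(B)=\mathbb E[(B^X)^c(Y)]$. If $Y$ has a conditional density, the derivative of $S$ is
$$S'(B)w=-\mathbb E[w^X(V)],$$
where $V$ is the rank of $Y$ under $B^X$. To see the connection with the QMP, take $d=1$ and $\int w=0$. Integration by parts gives
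$$w^x(v)=\int_0^1\psi_{x,v}(u)^Tw'(u)\,du,\qquad\psi_{x,v}(u)=[u-1(v\le u)]\,x.\tag{3}$$
The function $\psi_{x,v}$ is the unsmoothed QMP increment.

### 3.2 Recursive Newton update

Fix an integer $m>3d/2+4$, and let $\mathcal H$ be the functions in the Sobolev space $H^m(\mathcal U;\mathbb R^p)$ with integral zero. Choose any $C^\infty$ starting value $B_0\in\mathcal H$ and any $R\ge1$, and put $R_n=R\log\log(n+16)$.

The curvature contributed at step $n$ is
$$\hat J_n(u)=X_nX_n^T\otimes[\nabla^2B_{n-1}^{X_n}(u)]^{-1}$$
if $\|B_{n-1}\|_{C^3}\le R_n$ and $\nabla^2B_{n-1}^{X_n}\succeq R_n^{-1}I$ on $\mathcal U$. Otherwise $\hat J_n=0$. Here $xx^T\otimes A$ acts on $p\times d$ matrices by $M\mapsto xx^TMA$.

With $\langle\cdot,\cdot\rangle$ the $L^2(\mathcal U)$ inner product, set
$$G_n=(n+1)^{3/4}I+\sum_{i\le n}\hat J_i,\qquad\Lambda_n(v,w)=\langle\nabla^mv,\nabla^mw\rangle+\langle G_n\nabla v,\nabla w\rangle.$$
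Let $V_n$ be the rank of $Y_n$ under $B_{n-1}^{X_n}$. The update is
$$B_n=B_{n-1}+\eta_n,\qquad\Lambda_{n-1}(\eta_n,w)=X_n^Tw(V_n)\quad\text{for all }w\in\mathcal H.\tag{4}$$
The Riesz representation theorem gives a unique $\eta_n\in\mathcal H$. We write $\beta_n=\nabla B_n$.

For $d=1$, a nonzero $\hat J_n(u)$ is $X_nX_n^T$ times the current predictive density at its own $u$-quantile. The $\nabla^m$ term takes over the smoothing role of the copula in the QMP. The term $(n+1)^{3/4}$ keeps the steps small while the fit is too irregular to supply curvature.

### 3.3 Algorithm

**Algorithm 1 (VQMP).**

1. Apply (4) to the observations $(X_i,Y_i)$, $i=1,\dots,n$.
2. For $N=n+1,n+2,\dots$, draw $X_N$ uniformly from $X_1,\dots,X_{N-1}$. Draw $Y_N$ from the predictive distribution of $B_{N-1}$ at $X_N$, and apply (4).
3. Return $B_{n\infty}=\lim_NB_N$ and $\beta_{n\infty}=\nabla B_{n\infty}$.

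The VQMP $\Pi_n$ is the law of the output given the data. By Lemma 1(a), step 2 can be run by drawing $V_N$ uniformly, so imputation needs neither a maximization nor a convex envelope.

## 4 Theory

### 4.1 Predictive asymptotics

We first hold the observations fixed.

**Theorem 1.** *For any data set, $(B_N)_{N\ge n}$ is a martingale that converges in $C^3$, a.s. and in mean square. The posterior mean of $B_{n\infty}$ is $B_n$. Almost surely, the empirical distribution of the imputed pairs converges weakly to a law with conditional vector quantile function $Q^\dagger_{B_{n\infty}}$.*

### 4.2 Frequentist asymptotics

#### 4.2.1 Posterior consistency

**Assumption 1 (Model).** Model (1) holds with $B^*$ Lipschitz, $\mathcal X$ bounded and $\Sigma=\mathbb E[XX^T]$ positive definite. The conditional laws of $Y$ given $X$ have uniformly bounded Lebesgue densities.

This allows discontinuous quantile functions and disconnected supports. Define the loss
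$$\ell(B)=\mathbb E\min\{1,|Q_B^\dagger(U\mid X)-Q^*(U\mid X)|\}.$$

**Theorem 2.** *Under Assumption 1, almost surely $\ell(B_n)\to0$ and $\Pi_n(\ell(B_{n\infty})>\epsilon)\to0$ for every $\epsilon>0$.*

*Proof outline.* The objective $S$ has a quadratic upper bound around every potential, convex or not. This makes $S(B_n)$ a supermartingale up to summable errors. Convexity of $S$ then identifies its limit.

#### 4.2.2 Posterior contraction rate

**Assumption 2 (Smoothness).** With $\alpha=m-\max(d,2)/2$, we have $B^*\in C^{\alpha+1}(\mathcal U)$. For some $\lambda>0$, $\nabla^2\varphi_x^*\succeq\lambda I$ on $\mathcal U$ for all $x\in\mathcal X$.

The algorithm does not use $\lambda$, the norm of $B^*$ or the support of $Y$. Define
$$\varepsilon_t=\begin{cases}t^{-1/2}&d=1,\\ \{\log(et)/t\}^{1/2}&d=2,\\ t^{-\alpha/(2\alpha-2+d)}&d\ge3.\end{cases}$$

**Theorem 3.** *Under Assumptions 1 and 2, almost surely $B_n\to B^*$ in $C^3$, and the posterior probability that $B_{n\infty}^x$ is strongly convex for all $x\in\mathcal X$ tends to one. Moreover, $\|\beta_n-\beta^*\|_2=O_P(\varepsilon_n)$, and for every $K_n\to\infty$,*
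$$\Pi_n(\|\beta_{n\infty}-\beta^*\|_2>K_n\varepsilon_n)\to0\quad\text{in probability.}$$

With probability tending to one, posterior draws thus need no convexification and are linear in $x$. For $\alpha$-smooth transport maps on a cube, Hütter and Rigollet (2021, Theorem 6) prove the minimax lower bound $n^{-2\alpha/(2\alpha-2+d)}\vee n^{-1}$ in squared $L^2$ loss. Our rate $\varepsilon_n^2$ equals this bound, apart from a logarithm when $d=2$.

#### 4.2.3 Bernstein–von Mises theorem

Put $J_x=xx^T\otimes(\nabla^2\varphi_x^*)^{-1}$ and $J=\mathbb EJ_X$, with associated forms
$$L_x(v,w)=\langle J_x\nabla v,\nabla w\rangle,\qquad L(v,w)=\langle J\nabla v,\nabla w\rangle.$$
The field $J$ is uniformly positive definite. Hence each $b\in L^2(\mathcal U;\mathbb R^{p\times d})$ determines a unique $w_b\in H^1$ with integral zero such that
$$L(w_b,v)=\langle b,\nabla v\rangle\quad\text{for all }v\in H^1.\tag{5}$$

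Let $k=\lfloor d/2\rfloor+2$, and write $H^{-k}$ for the dual of $H^k(\mathcal U;\mathbb R^{p\times d})$. Let $\mathbb G$ be the centred Gaussian element of $H^{-k}$ with
$$\mathbb E[\mathbb G(b)\mathbb G(b')]=\int_{\mathcal U}w_b^T\Sigma\,w_{b'}.$$
The following is our main result.

**Theorem 4.** *Under Assumptions 1 and 2, the following hold for every $d$ and $p$.*

*(i) Uniformly over $\|b\|_{H^k}\le1$,*
$$\sqrt n\,\langle b,\beta_n-\beta^*\rangle=\frac1{\sqrt n}\sum_{i=1}^nX_i^Tw_b(U_i)+o_P(1).$$
*Hence $\sqrt n(\beta_n-\beta^*)$ converges weakly to $\mathbb G$ in $H^{-k}$.*

*(ii) Almost surely, the law of $\sqrt n(\beta_{n\infty}-\beta_n)$ under $\Pi_n$ converges weakly to that of $\mathbb G$ in $H^{-k}$.*

*Proof outline.* A quantitative form of Theorem 2 shows that curvature is eventually added only when $B_n$ is close to $B^*$. An energy estimate then gives convergence in $C^3$, and hence $G_n/n\to J$. Summation by parts linearizes the recursion, which gives (i). The same learning rate governs imputation, so a martingale central limit theorem gives (ii).

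**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and let $\gamma\in(0,1)$.*

*(a) Consider the $H^{-k}$ ball about $\beta_n$ whose radius is the posterior $\gamma$-quantile of $\|\beta_{n\infty}-\beta_n\|_{H^{-k}}$. It contains $\beta^*$ with probability tending to $\gamma$.*

*(b) Let $f\in C^{k+1}(\mathbb R^d)$ and $x\in\mathcal X$. The equal-tailed level-$\gamma$ credible interval for $\mathbb E[f(Y)\mid X=x]$ has coverage tending to $\gamma$, provided the limiting variance is positive. Without covariates, that variance is the efficiency bound $\operatorname{Var}f(Y)$.*

By Theorem 3, the ball in (a) can be intersected with $\{\|\beta-\beta_n\|_2\le K_n\varepsilon_n\}$ without changing its limiting credibility or coverage.

## 5 Scalar quantile regression

For $d=1$, the BvM theorem also holds in the uniform norm. In this case $J(u)=\mathbb E[XX^Tp^*(Q^*(u\mid X)\mid X)]$, where $p^*$ is the conditional density.

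**Theorem 5.** *Let $d=1$, let $K\subset(0,1)$ be a compact interval, and suppose Assumptions 1 and 2 hold. Then $\sqrt n(\beta_n-\beta^*)$ converges weakly in $C(K;\mathbb R^p)$ to the centred Gaussian process with covariance*
$$(\min\{u,u'\}-uu')\,J(u)^{-1}\Sigma J(u')^{-1}.\tag{6}$$
*Almost surely, the posterior law of $\sqrt n(\beta_{n\infty}-\beta_n)$ has the same limit. Equal-tailed pointwise credible intervals, and sup-norm credible bands on $K$ centred at $\beta_n$, have asymptotically exact coverage.*

The covariance (6) is that of the Koenker–Bassett process, so the single pass loses nothing to that estimator at first order.

The change of rank is already enough to make the original QMP update consistent. Let $H_\rho(u,v)=\Phi\{(\Phi^{-1}(u)-\rho\Phi^{-1}(v))/\sqrt{1-\rho^2}\}$, extended by continuity to $v\in\{0,1\}$. Consider
$$\beta_n(u)=\beta_{n-1}(u)+\frac a{n+1}[u-H_{\rho_n}(u,V_n)]X_n,\tag{7}$$
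where $B_n$ is the primitive of $\beta_n$ with integral zero and $V_n$ is the rank of Section 2.2.

**Proposition 1.** *Let $d=1$, $a>0$, $\beta_0\in L^2$, and let $\rho_n\in(0,1)$ satisfy $1-\rho_n^2=O(n^{-c})$ for some $c>0$. Use (7) in both phases of Algorithm 1. Then $\beta_N$ is an $L^2$-bounded martingale during imputation, and the conclusions of Theorem 2 hold under Assumption 1.*

This update equals that of Fong and Yiu whenever $X_n^T\beta_{n-1}$ is continuous and strictly increasing. Proposition 1 therefore proves their consistency conjecture with isotonic regression in place of rearrangement. It does not decide the conjecture for the rearranged rank.

## 6 Discussion and extensions

A single quantile recursion can be coherent and calibrated in any dimension. Several limitations remain.

- We assume a correctly specified model with bounded responses.
- The BvM theorem needs somewhat more than $d+4$ derivatives of $\beta^*$. We do not claim that this is sharp, and the rate does not adapt to unknown smoothness.
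- For $d\ge2$, calibration is proved for weak-norm balls and smooth functionals. Pointwise coverage is not addressed.
- Each step solves a linear elliptic problem, which we treat as exact. We have not studied discretization error or finite-sample performance.

## Appendix A: Prerequisite theory

Constants $c,C>0$ may change between lines. A bound by $n^{\gamma+o(1)}$ means $O(n^{\gamma+\epsilon})$ for every $\epsilon>0$. We write $\mathbb E_{n-1}$ for expectation given the first $n-1$ steps, and $\Lambda(w)=\Lambda(w,w)$ for any bilinear form $\Lambda$.

### A.1 Sobolev spaces

Let $\sigma=d/2+2.1$. Then $H^{\sigma-1}$, $H^\sigma$ and $H^{\sigma+1}$ embed in $C^1$, $C^2$ and $C^3$ respectively. Put
$$\theta_0=\frac{(d-2)_+}{2m-2},\qquad\theta_2=\frac{\sigma-1}{m-1},\qquad\theta_3=\frac{\sigma}{m-1},\qquad h_t=t^{-1/(2m-2)}.$$
We have $\varepsilon_t^2=t^{\theta_0-1}$, up to the logarithm when $d=2$. Since $m-1\ge3d/2+3.5$,
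$$\theta_0<\theta_2<1/3,\qquad\theta_0+\theta_3\le2\theta_2<2/3.\tag{A1}$$
For $t\ge1$, define $\|w\|_{(t)}^2=\|\nabla^mw\|_2^2+t\|\nabla w\|_2^2$.

**Lemma A1.** *For $w\in\mathcal H$ and $1\le s\le m$,*
$$\|w\|_{H^s}^2\le Ct^{-1+(s-1)/(m-1)}\|w\|_{(t)}^2,\qquad\|w\|_\infty\le C\varepsilon_t\|w\|_{(t)}.$$

*Proof.* Poincaré's inequality gives $\|w\|_{H^m}^2+t\|w\|_{H^1}^2\le C\|w\|_{(t)}^2$, and interpolation gives the first bound. For the second, extend $w$ to $\mathbb R^d$ by an operator bounded on both $H^1$ and $H^m$. Apply Fourier inversion and Cauchy–Schwarz, using
$$\int\frac{d\omega}{(1+|\omega|^2)^m+t(1+|\omega|^2)}\le C\varepsilon_t^2.$$
This integral is bounded by splitting it at $|\omega|=1/h_t$. ∎

To *smooth a function at scale $h$*, we extend it, convolve it with a smooth compactly supported kernel of order $m$ and bandwidth $h$, and subtract its mean over $\mathcal U$. We use the usual Hölder and Sobolev approximation bounds for this operation.

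### A.2 Martingale tools

**Lemma A2.** *For each $N=2^j$, let $(W_n^N)_{n\le N}$ be nonnegative and adapted, with $W_0^N$ deterministic. Suppose $\mathbb E_{n-1}W_n^N\le W_{n-1}^N+a_n^N$ for predictable $a_n^N\ge0$. If $W_0^N+\sum_{n\le N}a_n^N\le N^{\gamma+o(1)}$ a.s., then $\max_{n\le N}W_n^N\le N^{\gamma+o(1)}$ a.s.*

*Proof.* Drop the superscript, put $A_n=W_0+\sum_{i\le n}a_i$, and let $y\ge W_0$. Stop $W_n+y-A_n$ just before $A_n$ first exceeds $y$. The result is a nonnegative supermartingale started at $y$, so $\mathbb P(\max_nW_n>z,\ A_N\le y)\le y/z$. Take $y=N^{\gamma+\epsilon}$ and $z=N^{\gamma+2\epsilon}$, and apply the Borel–Cantelli lemma. ∎

The lemma applies in particular to the squared norm of a Hilbert-valued martingale.

We also use two results from Hall and Heyde (1980, Chapters 2 and 3). The first is the martingale central limit theorem (CLT). If the entries of a martingale difference array tend uniformly to zero, and the summed conditional variances converge in probability to a constant, then the row sums are asymptotically normal with that variance. The second is Rosenthal's inequality for martingale differences $Z_i$:
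$$\mathbb E\Big|\sum Z_i\Big|^4\le C\,\mathbb E\Big(\sum\mathbb E_{i-1}|Z_i|^2\Big)^2+C\sum\mathbb E|Z_i|^4.$$

### A.3 The semi-dual objective

Suppose Assumption 1 holds. Let $B$ be continuous with integral zero, and let $V$ be the rank of $Y$ under $B^X$. Write $e=B-B^*$, $s(B)=S(B)-S(B^*)$ and $D(B)=S'(B)e$. Define
$$g_B(x,u)=(B^x)^c(Q^*(u\mid x))-u\cdot Q^*(u\mid x)+B^x(u)\ge0.$$
By Lemma 1(b), almost surely
$$e^X(U)-e^X(V)=g_B(X,U)+\big[\varphi_X^*(V)-\varphi_X^*(U)-(V-U)\cdot Y\big].\tag{A2}$$
The bracket is nonnegative by convexity. Since $B$ and $B^*$ integrate to zero and $U$ is independent of $X$,
$$0\le s(B)=\mathbb Eg_B(X,U)\le\mathbb E[e^X(U)-e^X(V)]=D(B).$$
Directly from (2), we also have $|S(B+w)-S(B)|\le C\|w\|_\infty$.

**Lemma A3.** *(a) For Lipschitz $w$,*
$$0\le S(B+w)-S(B)-S'(B)w\le C\|\nabla w\|_\infty^2,$$
*where $C$ does not depend on $B$. (b) If $s(B_j)\to0$, then $\ell(B_j)\to0$.*

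*Proof.* (a) For the lower bound, use $V$ as a candidate in the maximum that defines $(B^X+w^X)^c(Y)$. For the upper bound, fix $x$ and consider the usual entropic smoothing
$$F_\epsilon(t,y)=\epsilon\log\int_{\mathcal U}\exp\{(u\cdot y-B^x(u)-tw^x(u))/\epsilon\}\,du.$$
If $Z$ has density proportional to the integrand, then
$$\partial_t^2F_\epsilon=\epsilon^{-1}\operatorname{Var}w^x(Z)\le\epsilon^{-1}\|\nabla w^x\|_\infty^2\operatorname{tr}\operatorname{Cov}Z=\|\nabla w^x\|_\infty^2\,\Delta_yF_\epsilon.$$
The conditional density of $Y$ is bounded and supported in a fixed ball. Also $\Delta_yF_\epsilon\ge0$ and $\nabla_yF_\epsilon\in\mathcal U$. The divergence theorem on that ball therefore gives $\mathbb E[\Delta_yF_\epsilon(t,Y)\mid X=x]\le C$.

Apply Taylor's formula in $t$, take expectations, and let $\epsilon\to0$. Then $F_\epsilon(t,Y)\to(B^x+tw^x)^c(Y)$ and $\partial_tF_\epsilon(0,Y)\to-w^x(V)$, boundedly and a.s. This proves (a).

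(b) It suffices to treat a subsequence along which $g_{B_j}\to0$ almost everywhere. Fix a typical $x$, and write $Q=Q^*(\cdot\mid x)$ and $\phi_j=(B_j^x)^\dagger$. Let $E$ be the set of interior points at which $g_{B_j}(x,\cdot)\to0$ and at which $\varphi_x^*$ and all the $\phi_j$ are differentiable. This set has full measure. For $u,v\in E$, (2) and convexity give
$$\phi_j(v)\ge\phi_j(u)+(v-u)\cdot Q(u)-g_{B_j}(x,u),\qquad\phi_j(u)\ge\phi_j(v)+(u-v)\cdot\nabla\phi_j(v).$$
Adding these inequalities yields
$$(\nabla\phi_j(v)-Q(v))\cdot\frac{u-v}{|u-v|}\le|Q(u)-Q(v)|+o(1).$$
Choose finitely many $u\in E$ near $v$ whose directions from $v$ form a $1/2$-net of the sphere. Then $\limsup_j|\nabla\phi_j(v)-Q(v)|\le2\max_u|Q(u)-Q(v)|$. The right side can be made arbitrarily small, because the gradient of a convex function is continuous on its set of differentiability. Dominated convergence completes the proof. ∎

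### A.4 Curvature

The first lemma controls the effect of the constraint $V\in\mathcal U$.

**Lemma A4.** *Let $f\ge0$ satisfy $\|f\|_\infty+\operatorname{Lip}f\le\delta\le1/2$, and let $N_f=\{u:\operatorname{dist}(u,\partial\mathcal U)\le f(u)\}$. Then $N_f$ has volume at most $C\delta$, and $\int_{N_f}f^2\le C\delta\int_{\mathcal U}f^2$.*

*Proof.* The first claim holds because $N_f$ lies within distance $\delta$ of the boundary. If $u\in N_f$ has nearest boundary point $z$, then $f(u)\le f(z)+f(u)/2$, so $|u-z|\le f(u)\le2f(z)$. Integrating along inward normals and applying the $W^{1,1}$ trace inequality gives
$$\int_{N_f}f^2\le C\int_{\partial\mathcal U}f^3\le C\int_{\mathcal U}(f^3+f^2|\nabla f|)\le C\delta\int_{\mathcal U}f^2.\qquad∎$$

Part (b) of the next lemma is a version, for nonconvex potentials, of the semi-dual stability bound of Hütter and Rigollet (2021).

**Lemma A5.** *Suppose Assumptions 1 and 2 hold. Let $B\in\mathcal H$ and $\delta=\|e\|_{C^2}$.*

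*(a) $\mathbb E|V-U|^2\le2D(B)/\lambda$.*

*(b) $\|\nabla e\|_2^2\le C(1+\delta)s(B)$.*

*(c) There is $\delta_0>0$ such that, if $\delta\le\delta_0$, then $|V-U|\le C|\nabla e(U)|$ and $L(e)\le(1+C\delta)D(B)$. Moreover, for $w\in C^2$,*
$$\big|\mathbb E[w^X(V)-w^X(U)]+L(e,w)\big|\le C\delta\|\nabla e\|_2\|w\|_{C^2}.$$

*Proof.* (a) The bracket in (A2) is at least $\lambda|V-U|^2/2$.

(b) Put $M=C_1(1+\delta)$ and $f=|\nabla e^x|/M$. For large $C_1$ we have $\nabla^2B^x\preceq MI$, and by Lemma A4 the set $N_f$ carries at most half of $\int f^2$. For $u\notin N_f$, the point $v=u-\nabla e^x(u)/M$ lies in $\mathcal U$. Using it as a candidate in (2) gives
$$g_B(x,u)\ge-(v-u)\cdot\nabla e^x(u)-\tfrac M2|v-u|^2=|\nabla e^x(u)|^2/(2M).$$
Hence $s(B)\ge\mathbb E\|\nabla e^X\|_2^2/(4M)\ge c\|\nabla e\|_2^2/M$.

(c) Condition on $X=x$. For small $\delta$, the function $B^x$ is $\lambda/2$-strongly convex. Optimality of $V$ gives $(Y-\nabla B^x(V))\cdot(U-V)\le0$, where $Y=\nabla B^x(U)-\nabla e^x(U)$. It follows that $|V-U|\le f(U)$, now with $f=2|\nabla e^x|/\lambda$.

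If $U\notin N_f$, then $V$ is an interior point, so $\nabla B^x(V)-\nabla B^x(U)=-\nabla e^x(U)$. On the segment from $U$ to $V$ we have $\nabla^2B^x=\nabla^2\varphi_x^*(U)+O(\delta)$, because $B^*\in C^3$. Solving for $V-U$ and expanding $w^x$ gives
$$w^x(V)-w^x(U)=-\nabla w^x\cdot(\nabla^2\varphi_x^*)^{-1}\nabla e^x+O\big(\delta|\nabla w^x||\nabla e^x|+\|w\|_{C^2}|\nabla e^x|^2\big),$$
with the right side evaluated at $U$.

Take $w=e$ and integrate outside $N_f$. On $N_f$, the quantity $e^x(U)-e^x(V)$ is nonnegative by (A2), and $N_f$ carries a fraction $O(\delta)$ of $L_x(e)$. This proves $L(e)\le(1+C\delta)D(B)$.

For general $w$, the error outside $N_f$ integrates to the stated bound. On $N_f$, both the left side and the leading term are at most $C\|w\|_{C^1}|\nabla e^x|$. Lemma A4 and Cauchy–Schwarz give $\int_{N_f}|\nabla e^x|\le C\delta\|\nabla e\|_2$, which completes the proof. ∎

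### A.5 A one-dimensional smoother

Let $d=1$, $r=m-1$ and $h\le1$. Let $A$ be a symmetric matrix function with $cI\preceq A\preceq CI$ and $\operatorname{Lip}A\le C$. For $f,g\in L^2$, define $T_{h,A}(f,g)$ to be the solution $\gamma\in H^r$ of
$$h^{2r}\langle\gamma^{(r)},z^{(r)}\rangle+\langle A\gamma,z\rangle=\langle f,z\rangle+h^r\langle g,z^{(r)}\rangle\quad\text{for all }z\in H^r.$$

**Lemma A6.** *(a) If $\gamma=T_{h,A}(\psi_{x,v},0)$ with $x\in\mathcal X$, then*
$$|\gamma(u)-A(u)^{-1}\psi_{x,v}(u)|+h|\gamma'(u)|\le C\big(h+e^{-c|u-v|/h}\big).$$
*(b) If $g\in C[0,1]$, then $T_{h,A}(0,g)\to0$ uniformly on compact subsets of $(0,1)$ as $h\to0$.*

*Proof.* We first show, by the exponential weighting of Combes and Thomas (1973), that $\gamma=T_{h,A}(f,g)$ satisfies
$$|\gamma(u)|^2+h^2|\gamma'(u)|^2\le\frac Ch\int_0^1e^{-c|t-u|/h}\big(|f(t)|^2+|g(t)|^2\big)\,dt.\tag{A3}$$
Substituting $t=u+h\tau$ reduces the equation to the case $h=1$ on an interval of length at least one. On such intervals the left-hand form is coercive on $H^r$, with a uniform constant.

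Let $\omega(\tau)=\exp(-\epsilon\sqrt{1+\tau^2})$ and $y=\omega\gamma$, and test the equation with $z=\omega y$. The derivatives of $\omega^{\pm1}$ of orders $1,\dots,r$ are $O(\epsilon\omega^{\pm1})$. Leibniz's rule then gives
$$(c-C\epsilon)\|y\|_{H^r}^2\le C(\|\omega f\|_2+\|\omega g\|_2)\|y\|_{H^r}.$$
Fix a small $\epsilon$ and use $H^2\subset C^1$ to obtain (A3).

(a) Put $a=A(u)^{-1}\psi_{x,v}(u)$. Since $a$ is constant, $\gamma-a=T_{h,A}(\psi_{x,v}-Aa,0)$. Also
$$|\psi_{x,v}(t)-A(t)a|\le C|t-u|+C\,1(|t-u|\ge|v-u|).$$
Now apply (A3).

(b) Choose $\tilde g\in C_c^\infty(0,1)$ within $\epsilon$ of $g$ on a neighbourhood of the compact set. By (A3), $|T_{h,A}(0,g-\tilde g)|\le C\epsilon+o(1)$ on that set. Integration by parts gives $T_{h,A}(0,\tilde g)=T_{h,A}((-h)^r\tilde g^{(r)},0)$, which is $O(h^r)$ by (A3). ∎

## Appendix B: Proofs of main results

Write $e_n=B_n-B^*$, $s_n=s(B_n)$ and $\Delta_n(v,w)=\langle(G_n-G_{n-1})\nabla v,\nabla w\rangle$.

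### B.1 Theorem 1

Taking $w=\eta_n$ in (4) and using Lemma A1 shows that
$$G_{n-1}\succeq ctI\quad\Longrightarrow\quad\|\eta_n\|_{(t)}^2+\Lambda_{n-1}(\eta_n)\le C\varepsilon_t^2.\tag{B1}$$
This always applies with $t=n^{3/4}$. Lemma A1 and (A1) then give the deterministic bound
$$\|\eta_n\|_{H^{\sigma+1}}^2\le n^{-\frac34(2-\theta_0-\theta_3)+o(1)}\le Cn^{-1-c}.\tag{B2}$$

During imputation, $V_N$ is uniform given the past and $X_N$, by Lemma 1(a). The right side of (4) thus has conditional mean zero. Since $\Lambda_{N-1}$ is determined by the past, $\mathbb E_{N-1}\eta_N=0$. By (B2), the martingale converges a.s. and in mean square in the Hilbert space $H^{\sigma+1}\subset C^3$. Doob's inequality gives
$$\mathbb E_n\sup_{N\ge n}\|B_N-B_n\|_{C^3}^2\le Cn^{-c}.\tag{B3}$$

Uniform convergence of the potentials implies uniform convergence of their convex envelopes. The gradients of the envelopes then converge almost everywhere, so the predictive laws converge weakly at each $x$. The covariate frequencies converge because they form a Pólya urn. Finally, for bounded continuous $f$, the martingale strong law gives
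$$N^{-1}\sum_{n<i\le N}\{f(X_i,Y_i)-\mathbb E_{i-1}f(X_i,Y_i)\}\to0\quad\text{a.s.}$$
Applying this to a countable convergence-determining class proves the last claim. ∎

### B.2 Theorem 2

We prove the stronger statement that, under Assumption 1, almost surely
$$s_n=O((\log n)^{-1/6}),\qquad\|B_n\|_{C^2}=o(n^{1/4}).\tag{B4}$$
Theorem 2 follows from the first bound, (B3), the Lipschitz continuity of $S$ in the uniform norm, and Lemma A3(b).

*Descent.* Let $q_n$ be the norm of $S'(B_n)$ in the dual of $(\mathcal H,\Lambda_n)$. For observed data, (4) gives $\Lambda_{n-1}(\mathbb E_{n-1}\eta_n,w)=-S'(B_{n-1})w$. Lemma A3(a) and (B2) therefore imply
$$\mathbb E_{n-1}s_n\le s_{n-1}-q_{n-1}^2+Cn^{-1-c}.$$
Hence $\sum_n\mathbb Eq_n^2<\infty$, and $s_n+C\sum_{i>n}i^{-1-c}$ is a nonnegative supermartingale.

*A crude energy bound.* Let $\tilde B\in\mathcal H$ satisfy $\|\nabla\tilde B\|_\infty\le C$, and put $W_n=\Lambda_n(B_n-\tilde B)$. By convexity of $S$, $-S'(B_{n-1})(B_{n-1}-\tilde B)\le s(\tilde B)\le C$. Together with (B1), this gives
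$$\mathbb E_{n-1}\Lambda_{n-1}(B_n-\tilde B)\le W_{n-1}+C.$$
Passing from $\Lambda_{n-1}$ to $\Lambda_n$ has two effects. Replacing $n^{3/4}$ by $(n+1)^{3/4}$ multiplies the form by at most $(1+1/n)^{3/4}$. Adding $\hat J_n$ contributes at most $CR_n^3$, because $\hat J_n\preceq CR_nI$ and $\hat J_n=0$ unless $\|B_{n-1}\|_{C^3}\le R_n$. Therefore
$$\mathbb E_{n-1}\frac{W_n}{(n+1)^{3/4}}\le\frac{W_{n-1}}{n^{3/4}}+\frac{CR_n^3}{n^{3/4}}.\tag{B5}$$
With $\tilde B=0$, Lemma A2 gives $W_n\le n^{1+o(1)}$ a.s. By Lemma A1, $\|B_n\|_{C^2}^2\le n^{1-\frac34(1-\theta_2)+o(1)}$. This is $o(n^{1/2})$ because $\theta_2<1/3$.

*Convergence of the objective.* Fix a large $N$, and let $\tilde B$ be $B^*$ smoothed at scale $1/\log N$. Then $s(\tilde B)\le C/\log N$ and $W_0\le C(\log N)^{2m}$. By (B5), $\mathbb EW_n\le CnR_N^3$ for $\sqrt N\le n\le N$.

Convexity gives $s_n-s(\tilde B)\le q_nW_n^{1/2}$. By Cauchy–Schwarz,
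$$\sum_{\sqrt N\le n\le N}\frac{(\mathbb Es_n-s(\tilde B))_+^2}{nR_N^3}\le C\sum_n\mathbb Eq_n^2\le C.$$
Some $n$ in this range thus has $\mathbb Es_n\le C(\log N)^{-1/3}$. The maximal inequality for the supermartingale now gives
$$\mathbb P\Big(\sup_{i\ge N}s_i>(\log N)^{-1/6}\Big)\le C(\log N)^{-1/6}.$$
The Borel–Cantelli lemma along $N=2^{2^j}$ proves (B4). ∎

### B.3 Convergence of the learning rate

Assumptions 1 and 2 are in force in Sections B.3–B.7.

**Lemma B1.** *Almost surely, $B_n\to B^*$ in $C^3$, $\|G_n/n-J\|_\infty\to0$ and $\operatorname{Lip}(G_n/n)\le C$ eventually. Moreover,*
$$\|B_n\|_{H^m}^2\le n^{\theta_0+o(1)},\qquad\|\nabla e_n\|_2^2\le n^{\theta_0-1+o(1)},\qquad\|e_n\|_{C^2}^2\le n^{\theta_0+\theta_2-1+o(1)}.\tag{B6}$$

*Proof. Step 1: the descent term eventually dominates the added curvature.* For a small fixed $\delta>0$, let $\Gamma_n$ be the predictable event on which both of the following hold:

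- $1+\|e_{n-1}\|_{C^2}\le\delta n^{1/4}$;
- either $\|B_{n-1}\|_{C^3}>R_n$ or $\|e_{n-1}\|_{C^2}\le\delta$.

We claim that a.s. $\Gamma_n$ holds for all large $n$. The first requirement follows from (B4). For the second, suppose $\|B_{n-1}\|_{C^3}\le R_n$. Lemma A5(b) and (B4) give $\|\nabla e_{n-1}\|_2^2=O(R_n(\log n)^{-1/6})$. Since $R_n$ grows like $\log\log n$, the Gagliardo–Nirenberg inequality yields
$$\|e_{n-1}\|_{C^2}\le C\|\nabla e_{n-1}\|_2^{2/(d+4)}\|e_{n-1}\|_{C^3}^{(d+2)/(d+4)}\to0$$
along such $n$. This proves the claim.

Write $D=D(B_{n-1})$. On $\Gamma_n$, Lemma A5(b) gives $n^{-1/4}\|\nabla e_{n-1}\|_2^2\le C\delta D$. Also, either $\hat J_n=0$, or $\hat J_n\preceq(1+C\delta)J_{X_n}$ and Lemma A5(c) applies. For small $\delta$, it follows that on $\Gamma_n$,
$$\mathbb E_{n-1}\Delta_n(e_{n-1})\le\tfrac54D,\qquad\Delta_n(w)\le C\|\nabla w\|_2^2.\tag{B7}$$
The weaker bound $\Delta_n(w)\le CR_n\|\nabla w\|_2^2$ always holds.

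*Step 2: a sharp energy bound.* Let $\tilde B_N=B^*$ if $d\le2$. Otherwise let $\tilde B_N$ be $B^*$ smoothed at scale $h_N$. With $\zeta=\tilde B_N-B^*$, we have
$$\|\tilde B_N\|_{H^m}^2+N\|\nabla\zeta\|_\infty^2\le CN^{\theta_0},\qquad\|\zeta\|_{C^2}^2\le CN^{\theta_0+\theta_2-1},\qquad\|\zeta\|_{C^3}\to0.\tag{B8}$$

Put $W_n^N=\Lambda_n(B_n-\tilde B_N)$. Expand the square and use (4). Since $\Delta_n(\eta_n)\le CR_nn^{-3/4}\Lambda_{n-1}(\eta_n)$, we obtain
$$W_n^N\le W_{n-1}^N+2(e_{n-1}-\zeta)^{X_n}(V_n)+\tfrac65\Delta_n(e_{n-1})+C\Delta_n(\zeta)+C\Lambda_{n-1}(\eta_n).$$
Here $\mathbb E_{n-1}e_{n-1}^{X_n}(V_n)=-D$. As $\zeta$ has integral zero, Lemma A5(a) gives
$$|\mathbb E_{n-1}\zeta^{X_n}(V_n)|\le C\|\nabla\zeta\|_\infty D^{1/2}\le D/4+CN^{\theta_0-1}.$$
By (B7), the terms in $D$ sum to at most zero. With $\tau_n=\mathbb E_{n-1}\Lambda_{n-1}(\eta_n)$, we conclude that
$$\mathbb E_{n-1}W_n^N\le W_{n-1}^N+C(N^{\theta_0-1}+\tau_n)+CR_n(1+\|\nabla e_{n-1}\|_2^2)1_{\Gamma_n^c}.\tag{B9}$$
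The last term does not depend on $N$, and its sum over $n$ is a.s. finite by Step 1.

*Step 3: convergence in $C^3$.* By (B1) with $t=n^{3/4}$, we have $\sum_{n\le N}\tau_n\le N^{(1+3\theta_0)/4+o(1)}$. Lemma A2 and (B9) give the same bound for $\max_{n\le N}W_n^N$. For $N/2<n\le N$, Lemma A1 and (A1) then imply
$$\|B_n-\tilde B_N\|_{C^3}^2\le n^{-\frac12+\frac34(\theta_0+\theta_3)+o(1)}\to0.$$
Thus $B_n\to B^*$ in $C^3$, and the conditions in the definition of $\hat J_n$ eventually hold at every step. From then on $\operatorname{Lip}\hat J_n\le C$, and
$$\|G_n-G_{n-1}-J_{X_n}\|_\infty\le C(n^{-1/4}+\|e_{n-1}\|_{C^2}).\tag{B10}$$
Since $\alpha-1\ge k$, the fields $J_x$ are bounded in $C^k$. Applying Lemma A2 in the Hilbert space $H^k\subset C^0$ gives
$$\Big\|\sum_{i\le n}(J_{X_i}-J)\Big\|_\infty\le n^{1/2+o(1)}.\tag{B11}$$
Hence $G_n/n\to J$ uniformly.

*Step 4: rates.* Now (B1) eventually applies with $t=n$, so $\tau_n\le C\varepsilon_n^2$ for large $n$. A second application of Lemma A2 to (B9) gives $\max_{n\le N}W_n^N\le N^{\theta_0+o(1)}$. Lemma A1 and (B8) turn this into (B6). ∎

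### B.4 Linearization

Let $\kappa=\max\{1/4+\theta_0/2,\ \theta_0+\theta_2/2\}$. By (A1), $\kappa<1/3+\theta_0/2<1/2$.

**Lemma B2.** *For all $w\in\mathcal H$,*
$$\langle\nabla^m(B_n-B_0),\nabla^mw\rangle+nL(e_n,w)=\sum_{i\le n}w^{X_i}(U_i)+r_n(w),\tag{B12}$$
*where almost surely $\sup_w|r_n(w)|/\|w\|_{H^\sigma}\le n^{\kappa+o(1)}$.*

*Proof.* Sum (4) over $i\le n$, and use the identity
$$\sum_{i\le n}G_{i-1}\nabla\eta_i=G_n\nabla e_n-\nabla e_0-\sum_{i\le n}(G_i-G_{i-1})\nabla e_i.$$
This gives (B12) with
$$r_n(w)=\langle(nJ-G_n)\nabla e_n+\nabla e_0,\nabla w\rangle+\sum_{i\le n}\{\Delta_i(e_i,w)-L_{X_i}(e_{i-1},w)\}+\sum_{i\le n}\chi_i(w),$$
where $\chi_i(w)=w^{X_i}(V_i)-w^{X_i}(U_i)+L_{X_i}(e_{i-1},w)$. We bound the three terms in the dual norm of $H^\sigma$. Any finite number of initial summands contributes $O(1)$.

By (B6), (B10) and (B11), the first term is at most
$$\big(n^{3/4}+n^{(1+\theta_0+\theta_2)/2}\big)\,n^{(\theta_0-1)/2+o(1)}=n^{\kappa+o(1)}.$$

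The $i$th summand of the second term is at most
$$C(i^{-1/4}+\|e_{i-1}\|_{C^2})\|\nabla e_i\|_2+C\|\nabla\eta_i\|_2.$$
By (B1), eventually $\|\nabla\eta_i\|_2\le C\varepsilon_i/\sqrt i$. With (B6), the sum is again at most $n^{\kappa+o(1)}$.

In the third term, multiply $\chi_i$ by the indicator of $\|e_{i-1}\|_{C^2}\le\delta_0$. This changes finitely many summands. By Lemma A5(c), the conditional means have norms at most $C\|e_{i-1}\|_{C^2}\|\nabla e_{i-1}\|_2$, and these sum to at most $n^{\kappa+o(1)}$. The same lemma bounds the conditional second moments by $C\|\nabla e_{i-1}\|_2^2$. Lemma A2 then bounds the centred sum by $n^{\theta_0/2+o(1)}$. ∎

### B.5 Theorem 3

*The posterior mean.* Apply (B12) with $w=B_n-\tilde B_n$, and use (B8). This gives
$$c\|w\|_{(n)}^2\le Cn^{\theta_0/2}\|w\|_{(n)}+\Big|\sum_{i\le n}w^{X_i}(U_i)\Big|+|r_n(w)|.$$
The functionals $v\mapsto v^{X_i}(U_i)$ on $(\mathcal H,\|\cdot\|_{(n)})$ are independent and centred, and have norm at most $C\varepsilon_n$. Their sum therefore has norm $O_P(\sqrt n\varepsilon_n)$. By Lemmas A1 and B2, the norm of $r_n$ on this space is at most $n^{\kappa+(\theta_2-1)/2+o(1)}=o(n^{\theta_0/2})$. Thus $\|w\|_{(n)}=O_P(\sqrt n\varepsilon_n)$, and $\|\beta_n-\beta^*\|_2=O_P(\varepsilon_n)$.

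*The imputation phase.* Put $\Sigma_i=i^{-1}\sum_{l\le i}X_lX_l^T$. Fix a data sequence for which Lemma B1 and (B11) hold and $\Sigma_n\to\Sigma$. Indices $i>n$ now refer to imputed values. For $i\ge n$, let $E_i$ be the event
$$\|B_i-B^*\|_{C^3}+\|G_i/i-J\|_\infty+|\Sigma_i-\Sigma|\le\delta_n,\qquad\operatorname{Lip}(G_i/i)\le C.$$
We claim that, for some sequence $\delta_n\to0$,
$$\Pi_n\Big(\bigcap_{i\ge n}E_i\Big)\to1.\tag{B13}$$

The potentials are controlled by (B3), so with probability tending to one (B10) and the Lipschitz bound on $\hat J_i$ hold at all imputed steps. Under the urn scheme, $\Sigma_i$ is a martingale, and $i^{-1}\sum_{l\le i}J_{X_l}$ is a martingale in $H^k$. Both have increments $O(1/i)$. By Doob's inequality, both stay within $O_P(n^{-1/2})$ of their values at time $n$. Summing (B10) now proves (B13), which also gives the claim about strong convexity.

Define
$$Z_n=\sqrt n\sum_{i\ge n}1_{E_i}\nabla\eta_{i+1}.$$
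This is a sum of martingale differences, and it equals $\sqrt n(\beta_{n\infty}-\beta_n)$ on the event in (B13). On $E_i$, (B1) gives
$$\|\nabla\eta_{i+1}\|_2^2\le C\varepsilon_i^2/i.\tag{B14}$$
Hence $\mathbb E_n\|Z_n\|_2^2\le Cn\varepsilon_n^2$, and Markov's inequality completes the proof. ∎

### B.6 Theorem 4 and Corollary 1

*(i)* Equation (5) is a Neumann problem on a smooth domain, with a uniformly positive definite coefficient $J\in C^k$. Elliptic regularity for such systems (McLean, 2000, Theorem 4.18) gives $\|w_b\|_{H^{k+1}}\le C\|b\|_{H^k}$. Note that $k+1>\sigma$.

Let $\|b\|_{H^k}\le1$, and let $\tilde w$ be $w_b$ smoothed at scale $h_n$. Then
$$\|\tilde w\|_{H^m}\le C\sqrt n\,h_n^k,\qquad\|w_b-\tilde w\|_{H^1}\le Ch_n^k,\qquad\|w_b-\tilde w\|_{H^\sigma}\le Ch_n^{k+1-\sigma}.$$
By (5) and (B12), the difference $n\langle b,\beta_n-\beta^*\rangle-\sum_{i\le n}w_b^{X_i}(U_i)$ equals
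$$nL(e_n,w_b-\tilde w)-\langle\nabla^m(B_n-B_0),\nabla^m\tilde w\rangle+\sum_{i\le n}(\tilde w-w_b)^{X_i}(U_i)+r_n(\tilde w).$$
By (B6), the first two terms are at most $n^{(1+\theta_0)/2+o(1)}h_n^k$. This is $o(\sqrt n)$ because $k>(d-2)_+/2$. The third term is $O_P(\sqrt n)\|w_b-\tilde w\|_{H^\sigma}$, and the fourth is at most $n^{\kappa+o(1)}$. All these bounds are uniform in $b$.

The maps $b\mapsto w_b^{X_i}(U_i)$ are bounded, centred, i.i.d. elements of $H^{-k}$. The Hilbert space CLT therefore gives the limit $\mathbb G$.

*(ii)* It suffices to treat $Z_n$. For $b\in L^2$, define $w_{b,i}\in\mathcal H$ by $\Lambda_i(w_{b,i},v)=i\langle b,\nabla v\rangle$ for all $v\in\mathcal H$. By (4),
$$\langle b,\nabla\eta_{i+1}\rangle=i^{-1}X_{i+1}^Tw_{b,i}(V_{i+1}).$$
For any $\tilde w\in\mathcal H$, the function $v=w_{b,i}-\tilde w$ satisfies $i^{-1}\Lambda_i(v)=L(w_b,v)-i^{-1}\Lambda_i(\tilde w,v)$. On $E_i$, this implies
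$$\|\nabla(w_{b,i}-\tilde w)\|_2\le C\big(\|\nabla(w_b-\tilde w)\|_2+\delta_n\|\nabla\tilde w\|_2+n^{-1/2}\|\nabla^m\tilde w\|_2\big).$$
Taking $\tilde w=0$ gives $\|w_{b,i}\|_{H^1}\le C\|b\|_2$. Taking $\tilde w$ close to $w_b$ in $H^1$ shows that $\sup_{i\ge n}1_{E_i}\|w_{b,i}-w_b\|_{H^1}\to0$.

By (B13), the summed conditional variances of $\langle b,Z_n\rangle$ therefore satisfy
$$n\sum_{i\ge n}\frac{1_{E_i}}{i^2}\int w_{b,i}^T\Sigma_iw_{b,i}\to\int w_b^T\Sigma w_b$$
in probability. By (B14), the increments are $O(\varepsilon_n)$. The martingale CLT and linearity in $b$ give convergence of the finite-dimensional distributions.

The same calculation shows that $\mathbb E_n\langle b,Z_n\rangle^2\le C\|b\|_2^2$. Since $k>d/2$, the embedding $H^k\subset L^2$ is Hilbert–Schmidt, so an orthonormal basis $(b_j)$ of $H^k$ has $\sum_j\|b_j\|_2^2<\infty$. The tails of $\sum_j\mathbb E_n\langle b_j,Z_n\rangle^2$ are thus small uniformly in $n$. This proves tightness in $H^{-k}$. ∎

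*Proof of Corollary 1.* (a) The norm of a nonzero centred Gaussian element of a separable Banach space has a continuous distribution function, which is strictly increasing on $(0,\infty)$. By Theorem 4(ii), $\sqrt n$ times the credible radius converges to the $\gamma$-quantile of $\|\mathbb G\|$. Theorem 4(i) then gives the coverage.

(b) When $B^x$ is convex, the functional equals $\int f(\beta(u)^Tx)\,du$. Its derivative at $\beta^*$ is $b=x\,\nabla f(Q^*(\cdot\mid x))^T\in H^k$. By Theorem 3 and (B13), the Taylor remainder is $O_P(\varepsilon_n^2)=o_P(n^{-1/2})$, both at $\beta_n$ and at a posterior draw. Both parts of Theorem 4 therefore apply, with the same normal limit.

If $X\equiv1$, then $w_b=f\circ Q^*-\mathbb Ef(Y)$ solves (5) by the chain rule. The limiting variance is then $\operatorname{Var}f(Y)$. ∎

### B.7 Theorem 5

For $d=1$, we have $B^*\in C^m$ and $h_n^{2r}=1/n$. By (3) and (B12),
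$$\sqrt n(\beta_n-\beta^*)=\frac1{\sqrt n}\sum_{i\le n}T_{h_n,J}(\psi_{X_i,U_i},0)+T_{h_n,J}\big(0,(\beta_0-\beta^*)^{(r)}\big)+\sqrt n\,\xi_n',$$
where $\xi_n\in\mathcal H$ solves $\langle\xi_n^{(m)},w^{(m)}\rangle+nL(\xi_n,w)=r_n(w)$ for all $w\in\mathcal H$.

The second term tends to zero uniformly on $K$, by Lemma A6(b). For the third, note that $\sigma=2.6$, $m\ge6$, $\kappa=1/4$ and $\theta_2\le0.32$. Lemmas A1 and B2 give $\|\xi_n\|_{(n)}\le n^{0.25-0.34+o(1)}$. Lemma A1 with $s=\sigma-1$ then gives
$$\sqrt n\|\xi_n'\|_\infty\le Cn^{0.06}\|\xi_n\|_{(n)}\to0.$$

On the posterior side, (3) and (4) give
$$Z_n=\sum_{i\ge n}\frac{\sqrt n}{i}\,1_{E_i}\,T_{h_i,G_i/i}(\psi_{X_{i+1},V_{i+1}},0).$$
Both remaining sums consist of martingale differences of the form $a_{ni}T_{h,A}(\psi_{x,v},0)$, where $v$ is uniform given $x$ and the past. In both cases $\sum_ia_{ni}^2\to1$, $\max_ia_{ni}\to0$ and $\sum_ia_{ni}^4/h\to0$. We treat the two sums together.

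By Lemma A6(a), $\gamma=T_{h,A}(\psi_{x,v},0)$ is bounded, and $\int_0^1|\gamma(u)-A(u)^{-1}\psi_{x,v}(u)|^2\,dv\le Ch$. The summed conditional covariances thus converge in probability to (6). The martingale CLT gives convergence of the finite-dimensional distributions.

The derivative bound in Lemma A6(a) also gives
$$|\gamma(u)-\gamma(u')|\le C\min\{1,|u-u'|/h\},\qquad\int_0^1|\gamma(u)-\gamma(u')|\,dv\le C|u-u'|.$$
The second and fourth conditional moments of this difference are therefore at most $C|u-u'|$ and $C|u-u'|^2/h$. By Rosenthal's inequality, the increment of either sum between $u$ and $u'$ has fourth moment at most $C|u-u'|^2$. Kolmogorov's criterion gives tightness. Coverage follows as in Corollary 1. ∎

### B.8 Proposition 1

The martingale property follows from Lemma 1(a) and $\int_0^1H_\rho(u,v)\,dv=u$. The increments are $O(1/N)$, so $\mathbb E_n\|\beta_{n\infty}-\beta_n\|_2^2\le C/n$.

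For $Z$ standard normal and $z=\Phi^{-1}(v)$,
$$\int_0^1|H_\rho(u,v)-1(v\le u)|\,du=\mathbb E\big|\Phi(\rho z+\sqrt{1-\rho^2}\,Z)-\Phi(z)\big|\le C\sqrt{1-\rho^2},$$
uniformly in $v$. For $v\in\{0,1\}$ the left side is zero. The integrand is at most one, so its $L^2$ norm is at most $C(1-\rho^2)^{1/4}$.

Let $W_n=\|\beta_n-\beta^*\|_2^2$. Expand the square in (7), and use (3) and $D\ge s$. For observed data, this gives
$$\mathbb E_{n-1}W_n\le W_{n-1}-\frac{2a}{n+1}s_{n-1}+Cn^{-1-c}(1+W_{n-1}).$$
The almost supermartingale theorem of Robbins and Siegmund (1971) yields $\sum_ns_n/n<\infty$ a.s.

Since $|s_n-s_{n-1}|\le C/n$, it follows that $\sum_n|s_n^2-s_{n-1}^2|<\infty$. Thus $s_n$ converges, and its limit must be zero. Lemma A3(b), the Lipschitz continuity of $S$ and the posterior variance bound complete the proof. ∎
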